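\documentclass[11pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{hypothesis}{Hypothesis}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\X}{\mathbf{X}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Consistency for Random Forests\\ that Assign Their Missing Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the consistency of the random forest of
G\'omez-M\'endez and Joly, for additive regression with entries missing completely at
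random. The proof shows that each tree fits the complete rows asymptotically at least as
well as the regression function does, and then counts trees. As in the original statement,
the minimum leaf size may diverge arbitrarily slowly. That statement is false as printed,
because it lets a tree stop at its root. We add the condition that the stopping size be
negligible against the subsample size, make the joint law of the missing entries explicit,
and show that neither point can be dispensed with.
\end{abstract}

\section{Introduction}

A random forest \citep{breiman2001} averages randomized regression trees, each grown by
greedy maximization of the CART criterion \citep{cart}. The same responses choose the cells
and supply the predictions, and this is the main obstacle to its analysis; see
\citet{tour} for a survey.

For complete data and additive models, \citet{sbv} proved consistency by comparing
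empirical cuts with population cuts. \citet{kt} later found a more direct route: they bound
the training error by adding up the gains of the splits, and then pass to the prediction
error. When these works control the estimation error by limiting the number of leaves, they
lose logarithmic factors. In the opposite direction, \citet{csw} show that bootstrap forests
with a fixed node size can be inconsistent.

Trees can also treat missing values as part of the splitting step. The MIA rule of
\citet{twala}, studied further by \citet{josse}, sends all rows that lack the splitting
variable to the same child. \citet{gmj} let the criterion choose a child for each such row
separately. Their main theorem asserts consistency for additive models, with entries missing
completely at random (MCAR), whenever the minimum leaf size $q_n$ tends to infinity. Their
argument, the only one we know of, is modelled on \citet{sbv}. It introduces a population
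criterion with randomized assignations, uses five lemmas to control the oscillation of the
regression function on a leaf, and then compares the observed and the assigned responses in
that leaf.

The proof given here needs no population criterion and no limit theorem inside a cell. It
rests on three observations.
\begin{enumerate}
\item The gains of all the splits add up to at most the total sum of squares. So at some
depth the residuals are almost orthogonal to every available split.
\item Any set of rows that lack a given variable can be split off. So the residuals of the
incomplete rows are almost zero, and the tree fits the complete rows down to the noise
level.
\item On the complete rows the tree is an ordinary one, and the way it divides them is
determined by its shape, its directions and its leaf sizes. So a uniform law of large
numbers holds as soon as $q_n\to\infty$.
\end{enumerate}
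The first observation, and the plan of going through the training error, are adapted from
\citet{kt}. Uniform laws over data-dependent partitions go back to \citet{ln} and
\citet{nobel}, and \citet{llm} count tree partitions by a recursion on the sizes of the
children. Our contribution is the second observation, which removes the assignations from
the analysis, and the way the three are combined. The only outside result used in the proof
is the textbook inequality \eqref{eq:vc}.

Section~\ref{sec:rf} fixes notation. Section~\ref{sec:main} describes the algorithm, states
the theorem and explains how it corrects the printed statement. Section~\ref{sec:proof}
contains the whole proof, and Section~\ref{sec:counter} shows that the corrections are
needed.

\section{Random Forests and Missing Entries}
\label{sec:rf}

The sample consists of $n$ independent copies $(\X_i,Y_i,\M_i)$ of $(\X,Y,\M)$, called
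\emph{rows}. Here $\X\in[0,1]^p$ is the input, $Y\in\R$ is the response and
$\M\in\{0,1\}^p$ records the missing entries. The aim is to estimate
$m(\x)=\E[Y\mid\X=\x]$. A tree has four parameters: the subsample size $a_n\le n$, the number
$\texttt{mtry}\in\{1,\dots,p\}$ of directions tried in each cell, the minimum leaf size
$q_n\ge1$, and the stopping size $s_n$, called \texttt{nodesize} in \citet{gmj}. They satisfy
$2q_n-1\le s_n\le a_n$. We write $m_n$ for one tree and $m_{M,n}$ for the average of a fixed
number $M$ of independently randomized trees.

\paragraph{The CART criterion.}
A \emph{cell} is a box $A$ together with a set $I(A)$ of $N(A)$ rows, whose mean response is
$\widehat Y_A$. Dividing $I(A)$ into two nonempty parts $J$ and $I(A)\setminus J$, and
centering each part at its own mean, lowers the residual sum of squares by the \emph{gain}
\begin{equation}\label{eq:gain}
\Bigl(\frac1{|J|}+\frac1{N(A)-|J|}\Bigr)\Bigl(\sum_{i\in J}(Y_i-\widehat Y_A)\Bigr)^2 .
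\end{equation}
The CART criterion is the gain divided by $N(A)$.

\paragraph{Missingness.}
The entry $\X_i^{(h)}$ is hidden from the algorithm when $\M_i^{(h)}=1$. Responses are never
hidden. We put $C_i=\one\{\M_i=0\}$, call row $i$ \emph{complete} when $C_i=1$, and write
$\pi_n=\Prob[\M=0]$. The law of $\M$ may depend on $n$, while that of $(\X,Y)$ is fixed.

\section{Main Result}
\label{sec:main}

\subsection{The Algorithm of G\'omez-M\'endez and Joly}

The root is $[0,1]^p$, with $a_n$ rows drawn uniformly without replacement. A cell with at
most $s_n$ rows is \emph{final}, and $m_n$ equals $\widehat Y_A$ on each final cell $A$.

A \emph{split} of any other cell $A$ consists of a cut and an assignation. The cut is a
direction $h$ and a position $z$ between the bounds of $A$ in that direction. It creates the
boxes $A\cap\{\x^{(h)}<z\}$ and $A\cap\{\x^{(h)}\ge z\}$. Rows whose $h$-th entry is observed
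follow the cut, and they may all fall on one side. The assignation sends each remaining row
to either child, freely. The split is \emph{admissible} if both children receive at least
$q_n$ rows. Since $N(A)\ge2q_n$, almost surely every direction has an admissible split.

In each cell that is not final, the algorithm draws a fresh uniform set of \texttt{mtry}
directions and performs an admissible split of largest gain in those directions. Ties are
broken by any measurable rule.

\subsection{Hypotheses and Main Theorem}

\begin{hypothesis}[H1]
$Y=m(\X)+\varepsilon$, where $m(\x)=\sum_{j=1}^p m_j(\x^{(j)})$ with each $m_j$ continuous,
$\X$ is uniform on $[0,1]^p$, and $\varepsilon$ is centered, independent of $\X$, and has
finite variance $\sigma^2$.
\end{hypothesis}

\begin{hypothesis}[H2]
$\M$ is independent of $(\X,Y)$, and $\liminf_n\pi_n>0$.
\end{hypothesis}

\begin{theorem}\label{thm}
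Assume H1 and H2. If $q_n\to\infty$ and $s_n/a_n\to0$, then for every $M\ge1$ and every
$\xi>0$,
\[
\Prob\bigl[\,|m_{M,n}(\X)-m(\X)|>\xi\,\bigr]\longrightarrow0,
\]
where $\X$ is a new input, independent of the sample and of the trees.
\end{theorem}

This compares with Theorem~1 of \citet{gmj} as follows.

\emph{Stopping size.} The condition $s_n/a_n\to0$ is absent from their statement, which is
false without it: for $s_n=a_n$ every tree is constant. Proposition~\ref{prop:size} shows
that their statement fails for \emph{every} sequence of parameters violating the condition.
Thus Theorem~\ref{thm} covers exactly the parameters for which their claim is true. If cells
are split for as long as possible, so that $s_n=2q_n-1$, the condition reads $q_n/a_n\to0$.

\emph{Missingness.} They specify the mechanism one coordinate at a time: $\M^{(h)}$ is
independent of $(\X,Y)$ and $\Prob[\M^{(h)}=1]\to c^{(h)}\in(0,1)$. They regard this as a
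full description, so we read it as independent deletion of the coordinates. Then H2 holds,
with $\pi_n\to\prod_h(1-c^{(h)})>0$. H2 also allows dependent coordinates. If their
hypothesis is read as allowing an arbitrary joint law, the conclusion fails, and
Proposition~\ref{prop:mask} shows that neither half of H2 can be dropped.

\emph{Noise.} They assume that $\varepsilon$ is Gaussian. Finite variance is enough.

\section{Proof of Theorem \ref{thm}}
\label{sec:proof}

By a union bound over the $M$ trees, it suffices to treat one tree. We drop the index $n$
from $a_n,q_n,s_n$ and number the rows of the subsample $1,\dots,a$. These rows are i.i.d.
The first step is a bound on the training error over the complete rows.

\begin{proposition}\label{prop:train}
Under H1, if $s/a\to0$, then
\[
\E\Bigl[\frac1a\sum_{i=1}^a C_i\bigl(Y_i-m_n(\X_i)\bigr)^2\Bigr]\le\E[C\varepsilon^2]+o(1).
\]
\end{proposition}

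For random vectors $u,v\in\R^a$ put
\[
\ip uv=\E\Bigl[\frac1a\sum_{i=1}^a u_iv_i\Bigr],\qquad \norm u^2=\ip uu .
\]
Inside these brackets, $Y$, $m(\X)$, $C\varepsilon$ and so on stand for the vectors of their
values on the subsample. In particular $\norm Y^2=\E[Y^2]$ does not depend on $n$.

Let $\mathcal P_k$ consist of the cells of depth $k$ and the final cells of smaller depth, so
that $|\mathcal P_k|\le2^k$. The \emph{residual} at depth $k$ is the vector $r_k$ with
$r_{k,i}=Y_i-\widehat Y_A$ for $i\in I(A)$ and $A\in\mathcal P_k$. It sums to zero over each
of these cells. Hence $\norm{r_k}^2=\ip{r_k}Y$ and $\norm{r_k}\le\norm Y$.

Call $S\subset\{1,\dots,a\}$ a \emph{cut set} if, for some direction $h$, either
\begin{enumerate}
\item[(i)] $S=\{i:\X_i^{(h)}<z\}$ for some $z\in\R$, hidden entries included, or
\item[(ii)] $S$ is any subset of $\{i:\M_i^{(h)}=1\}$.
\end{enumerate}
Because assignations are free, every cell has a split, possibly inadmissible, that separates
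its rows in $S$ from its other rows. In case (i), cut at $z$, or at the nearest bound of the
cell. In case (ii), leave all the observed entries on one side of the cut.

\begin{lemma}\label{lem:greedy}
Under H1, if $s/a\to0$, there are deterministic depths $k=k(n)$ and numbers $\delta_n\to0$
such that $|\ip{r_k}{\one_S}|\le\delta_n$ for every cut set $S$, even one that depends on the
data and on the tree.
\end{lemma}

The second lemma turns training error into prediction error. Fix $B>0$ and let
$Ty=\max(-B,\min(y,B))$. Let $\mathcal F_t$ be the class of functions $[0,1]^p\to[-B,B]$ that
are constant on the leaves of some binary tree of axis-parallel cuts with $t$ leaves. Empty
leaves are allowed, so smaller trees are included.

\begin{lemma}\label{lem:count}
If $t/a\to0$, then
\[
\E\sup_{f\in\mathcal F_t}\Bigl|\frac1a\sum_{i=1}^a C_i\bigl(TY_i-f(\X_i)\bigr)^2
-\E\bigl[C\,(TY-f(\X))^2\bigr]\Bigr|\longrightarrow0 .
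\]
\end{lemma}

\subsection{Proof of Lemma \ref{lem:greedy}}

Let $G(A)$ be the largest gain of an admissible split of $A$ over all $p$ directions, with
$G(A)=0$ if $A$ is final. For $A\in\mathcal P_k$ and $J=S\cap I(A)$, we claim that
\begin{equation}\label{eq:cell}
\Bigl|\sum_{i\in J}r_{k,i}\Bigr|
\le\bigl(N(A)\,G(A)\bigr)^{1/2}+\Bigl(s\sum_{i\in I(A)}r_{k,i}^2\Bigr)^{1/2}.
\end{equation}
If $J$ and $I(A)\setminus J$ both have more than $s\ge q$ elements, then $A$ is not final and
the split between them is admissible. By \eqref{eq:gain}, the first term is then a bound.
Otherwise one of the two sets has at most $s$ elements. The sums of $r_k$ over the two sets
are opposite, so the second term is a bound by the Cauchy--Schwarz inequality.

Put $\gamma_k=\E\bigl[a^{-1}\sum_{A\in\mathcal P_k}G(A)\bigr]$. Sum \eqref{eq:cell} over
$\mathcal P_k$, divide by $a$ and take expectations. Since $\sum_AN(A)=a$ and
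$|\mathcal P_k|\le2^k$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:level}
|\ip{r_k}{\one_S}|\le\sqrt{\gamma_k}+\sqrt{2^ks/a}\;\norm Y .
\end{equation}

Given the data and $\mathcal P_k$, the directions drawn in a cell include a best one with
probability at least $1/p$. Therefore $\norm{r_k}^2-\norm{r_{k+1}}^2\ge\gamma_k/p$, and so
$\sum_k\gamma_k\le p\norm Y^2$. Let $K=1+\lfloor\frac12\log_2(a/s)\rfloor$, which tends to
infinity. Some $k\in\{0,\dots,K-1\}$ has $\gamma_k\le p\norm Y^2/K$. For this $k$, the right
side of \eqref{eq:level} is at most
$\delta_n=\bigl(\sqrt{p/K}+(s/a)^{1/4}\bigr)\norm Y$. \qed

\subsection{Proof of Lemma \ref{lem:count}}

We use the following standard bound, which is symmetrization
\citep[Lemma~2.3.1]{vw} followed by the maximal inequality for finitely many Rademacher sums
\citep[Lemma~5.2]{massart}. Let $Z_1,\dots,Z_a$ be i.i.d., and let $\mathcal G$ be a countable
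class of measurable functions with values in $[0,b]$ that has at most $\mathcal N$ distinct
restrictions to any $a$ points. Then
\begin{equation}\label{eq:vc}
\E\sup_{g\in\mathcal G}\Bigl|\frac1a\sum_{i=1}^a g(Z_i)-\E g(Z_1)\Bigr|
\le2b\sqrt{\frac{2\log(2\mathcal N)}a}.
\end{equation}

Rounding the values of $f$ to a finite $\eta$-net $V$ of $[-B,B]$ changes each loss by at
most $4B\eta$. It is therefore enough to treat functions with values in a fixed finite set
$V$. By dominated convergence we may also take the cuts to be rational.

The values of such a function at $a$ given points are determined by the shape of the tree,
the directions of the cuts, the leaf values, and \emph{the number of points in each leaf}.
Indeed, the leaf counts tell how many points go left at each node, and those points are the
ones in the node with the smallest coordinates in the direction of the cut. There are at most
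$4^t$ shapes and at most $\binom{a+t}t$ lists of leaf counts. So \eqref{eq:vc} applies to the
losses with $b=4B^2$ and
\[
\mathcal N=(4p|V|)^t\binom{a+t}t\le\bigl(4ep|V|\,(1+a/t)\bigr)^t .
\]
Since $t/a\to0$, we have $\log(2\mathcal N)/a\to0$. \qed

\subsection{Proof of Proposition \ref{prop:train}}

Let $r=r_k$, with $k$ given by Lemma~\ref{lem:greedy}. Then
\begin{equation}\label{eq:three}
\norm r^2=\ip rY=\ip r{m(\X)}+\ip r{(1-C)\varepsilon}+\ip r{C\varepsilon}.
\end{equation}

Cut sets of type (i) show that $\ip r{g(\X)}\to0$ for every finite linear combination $g$ of
the functions $\one\{\x^{(h)}<z\}$. Being additive and continuous, $m$ is a uniform limit of
such combinations. As $\norm r\le\norm Y$, the first term on the right of \eqref{eq:three}
tends to $0$.

The sets $\{i:\M_i^{(h)}=1,\ r_i>0\}$ and $\{i:\M_i^{(h)}=1,\ r_i<0\}$ are cut sets of type
(ii). Summing over $h$ gives $\ip{|r|}{1-C}\le2p\delta_n$. Hence, for every $u>0$,
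\[
|\ip r{(1-C)\varepsilon}|\le2pu\,\delta_n+\norm Y\,\norm{\varepsilon\one\{|\varepsilon|>u\}} .
\]
Letting $n\to\infty$ and then $u\to\infty$ shows that the second term tends to $0$.

The third term is at most $\frac12\norm r^2+\frac12\norm{C\varepsilon}^2$. We conclude that
$\norm r^2\le\E[C\varepsilon^2]+o(1)$. Splits below depth $k$ can only lower the residual sum
of squares. Finally, a complete row ends in the final cell that contains $\X_i$, so its last
residual is $Y_i-m_n(\X_i)$. Discarding the other rows gives the proposition. \qed

\subsection{Proof of Theorem \ref{thm}}
\label{sec:end}

Take $B>\norm m_\infty+\xi$, and let $(\X,Y)$ be a new observation. The tree has at most
$t=\lfloor a/q\rfloor$ leaves, so $Tm_n\in\mathcal F_t$ and $t/a\le1/q\to0$. By H2 and
Lemma~\ref{lem:count}, and then by Proposition~\ref{prop:train} and the fact that $T$ is
$1$-Lipschitz,
\[
\pi_n\,\E\bigl[(TY-Tm_n(\X))^2\bigr]
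=\E\Bigl[\frac1a\sum_{i=1}^aC_i\bigl(TY_i-Tm_n(\X_i)\bigr)^2\Bigr]+o(1)
\le\pi_n\sigma^2+o(1).
\]
Divide by $\pi_n$, and put $\tau_B=\E[(Y-TY)^2]^{1/2}$. The triangle inequality in $L^2$
gives
\[
\sigma^2+\E\bigl[(Tm_n(\X)-m(\X))^2\bigr]=\E\bigl[(Y-Tm_n(\X))^2\bigr]
\le(\sigma+\tau_B)^2+o(1).
\]
By the choice of $B$, the inequality $|m_n-m|>\xi$ implies $|Tm_n-m|>\xi$. Markov's
inequality now yields
\[
\limsup_{n\to\infty}\Prob\bigl[\,|m_n(\X)-m(\X)|>\xi\,\bigr]
\le\frac{(\sigma+\tau_B)^2-\sigma^2}{\xi^2},
\]
and $\tau_B\to0$ as $B\to\infty$. \qed

\section{Counterexamples}
\label{sec:counter}

This section is not used in the proof above. It justifies the differences between
Theorem~\ref{thm} and the printed statement. All the examples have Gaussian noise and satisfy
the coordinatewise MCAR hypothesis of \citet{gmj}.

It is enough to show that one tree is inconsistent. Indeed, the trees are i.i.d.\ given the
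sample and $\X$, so Jensen's inequality gives
\[
\Prob[m_{M,n}(\X)-m(\X)>\xi]\ge\Prob[m_n(\X)-m(\X)>\xi]^M ,
\]
and the same holds for deviations below $-\xi$.

\subsection{The stopping size}

\begin{proposition}\label{prop:size}
Suppose that $q_n\to\infty$ and $\limsup s_n/a_n>\gamma>0$. Let $m(\x)=\x^{(1)}$, and delete
the entries independently with probability $\gamma/(8p)$. Then the forest is inconsistent.
\end{proposition}

\begin{proof}
Work along a subsequence with $s\ge\gamma a$. Starting at the root and always moving to the
child with more rows, we reach a final cell $A$ with at least $s/2\ge\gamma a/2$ rows. With
probability tending to one, at most $\gamma a/4$ rows are incomplete. The box $A$ then
contains at least $\gamma a/4$ of the points $\X_i$. By the Glivenko--Cantelli theorem for
boxes, its volume is at least $\gamma/5$ with probability tending to one. But
$\{\x:|\x^{(1)}-\widehat Y_A|\le\gamma/20\}$ has volume at most $\gamma/10$. Hence
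$\Prob[|m_n(\X)-m(\X)|>\gamma/20]\ge\gamma/10-o(1)$.
\end{proof}

\subsection{The joint law of the missing entries}

\begin{proposition}\label{prop:mask}
Let $p=2$, $\texttt{mtry}=1$, $q_n\to\infty$ and $s_n/a_n\to0$. Under H1, and with each of
$\M^{(1)}$ and $\M^{(2)}$ a fair coin independent of $(\X,Y)$, the forest can be inconsistent
in each of the following cases:
\begin{enumerate}
\item[(a)] $\pi_n=1/4$, but the vector $\M$ is not independent of $(\X,Y)$;
\item[(b)] the vector $\M$ is independent of $(\X,Y)$, but $\pi_n=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Take $m=0$. Let $\M^{(1)}$ be an independent fair coin. Put $\M^{(2)}=\M^{(1)}$ if $Y>0$,
and $\M^{(2)}=1-\M^{(1)}$ otherwise. Then $\E[C\phi(\X,Y)]=\frac14\E[\phi(\X,|Y|)]$ for every
measurable $\phi\ge0$. The proof of Proposition~\ref{prop:train} does not need $\varepsilon$
to be centered, so it applies with the constant $\kappa=\E|Y|$ in place of $m$ and $Y-\kappa$
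in place of $\varepsilon$. The argument of Section~\ref{sec:end}, with $|Y|$ as the new
response, then shows that $m_n(\X)\to\kappa>0$ in probability.

(b) Let an independent fair coin delete exactly one entry of each row. Put
\[
g(\x)=2\cdot\one\{\x^{(1)}\ge1/2\}+\one\{\x^{(2)}\ge1/2\}.
\]
For a small $\eta>0$, choose a model with $\E[(Y-g(\X))^2]<\eta^2$ and with $m\le-1$ on some
square $U\subset[3/4,1]^2$. To obtain one, smooth the jumps of $g$, add a narrow dip to its
first component, and take $\sigma$ small. Draw the directions in advance, and condition on
the event, of probability $1/4$, that the root receives direction $1$ and its right child
direction $2$. The statements below hold with probability tending to one, and ``nearly''
refers to an error that vanishes as $\eta\to0$.

The square root of a gain is the Euclidean norm of an orthogonal projection of the response
vector. So replacing each $Y_i$ by $g(\X_i)$ changes $(\text{gain}/a)^{1/2}$ by at most
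$\eta$, for all splits at once. After this replacement, $\text{gain}/a$ is a continuous
function of the eight proportions of rows with a given value of $g$ in a given child. When the
values $0,1,2,3$ have equal mass, its only maximizer, up to exchanging the children, is
$\{0,1\}\,|\,\{2,3\}$. (By convexity it suffices to check the splits that keep equal values
together.) The cut set $\{i:\X_i^{(1)}<1/2\}$ realizes this division admissibly. By
compactness, the split of the root nearly agrees with it. The rows with an observed first
entry then force the cut to be nearly $1/2$, with $\{2,3\}$ on the right. In the same way,
the right child is nearly split as $\{2\}\,|\,\{3\}$, by a cut that is nearly $1/2$. For small
$\eta$, its own right child $A$ therefore contains $U$.

In both splits the right child has the larger mean, and the left child receives a row with
positive response that lacks the splitting variable. Any row that lacks this variable and is
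sent right must then have positive response. Otherwise, exchanging the two rows would keep
the sizes and increase the gain (this exchange argument is from \citealp{gmj}). Every row
lacks one of the two variables, so all the responses in $A$ are positive. Thus $m_n>0$ on $U$,
and $\Prob[m_n(\X)-m(\X)>1]\ge\operatorname{Vol}(U)/4-o(1)$.
\end{proof}

\end{document}
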